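\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{indentfirst}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Xs}{\mathcal{X}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The manifold augmented Lagrangian method halves its own penalty on sign-symmetric problems}
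\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We study the manifold inexact augmented Lagrangian method (MIALM) of Deng and Peng on problems that are invariant under $X\mapsto -X$, such as sparse PCA and compressed modes. We ask what the multiplier update achieves when the subproblems are solved globally, and show that it cancels half of the penalty. For a fixed penalty $\rho$, every cluster point is stationary for the multiplier-free Moreau smoothing with penalty $\rho/2$. The same holds for a local solver that tries $-X^k$ as a second starting point. With global solves, semialgebraic data and the adaptive penalty rule, the penalty grows geometrically and its product with the infeasibility converges. The limit is never smaller than for the plain penalty method. It is exactly twice as large if the method starts from the zero multiplier with a large penalty and small tolerances. For $\ell_1$ regularization with almost all weights, the iterates approach a two-cycle $\pm\bar X$, and the scaled residual is twice the least-norm multiplier. We assume neither unique multipliers nor a second-order condition.

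\section{Introduction}

Many models in statistics and physics look for a sparse matrix with orthonormal columns. They are instances of the problem
\begin{equation}\label{problem}
\min_{X\in\M}\ F(X):=f(X)+g(AX),
\end{equation}
where $\M\subset\R^{n\times r}$ is a compact submanifold, $f$ is smooth, $g$ is convex and Lipschitz, and $A\in\R^{d\times n}$. The sign of a basis vector usually carries no information. The problem is then \emph{even}: $\M=-\M$, and $f$ and $g$ are even functions. Here are three examples.

\begin{example}[Sparse PCA]\label{ex-spca}
Minimize $-\tr(X^TB^TBX)+\mu\|X\|_1$ subject to $X^TX=I_r$.
\end{example}
\begin{example}[Compressed modes]\label{ex-cm}
Minimize $\tr(X^THX)+\mu\|X\|_1$ subject to $X^TX=I_r$, where $H$ is a discretized Schr\"odinger operator.
\end{example}
\begin{example}[Dual principal component pursuit]\label{ex-dpcp}
Minimize $\|Ax\|_1$ over the unit sphere.
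\end{example}

The MIALM of Deng and Peng \cite{DP} introduces $Y=AX$, minimizes the augmented Lagrangian jointly in $(X,Y)$, and updates a multiplier $Z$ and a penalty parameter $\rho$. Deng and Peng regard the joint minimization as the advantage of their method over the manifold ADMM. They prove that approximate global solutions of the subproblems give globally optimal cluster points, and they test the method on Examples \ref{ex-spca} and \ref{ex-cm}.

That theorem remains true if $Z$ is frozen at zero. The method is then the plain penalty method, which minimizes the smoothed objective
\begin{equation}\label{smooth}
F_\rho(X):=f(X)+\min_Y\Big\{g(Y)+\frac\rho2\|AX-Y\|^2\Big\}.
\end{equation}
So it is natural to ask: \emph{on even problems, what does the multiplier update achieve when the subproblems are solved globally?} One expects it to remove the error of order $1/\rho$ caused by smoothing. We prove that it typically doubles this error.

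\begin{enumerate}
\item[1)] For every even problem and every fixed $\rho\ge1$, the iterates satisfy $\sum_k\|\grad F_{\rho/2}(X^k)\|^2<\infty$. In other words, the method solves the penalty problem with \emph{half} of its penalty parameter. Global solves are not essential here. It is enough that the inner solver does as well as one gradient step from $-X^k$ (Theorem \ref{thm-fixed}).
\item[2)] For semialgebraic data, the plain penalty method has infeasibility $(\delta_0+o(1))/\rho$ for a constant $\delta_0$, which is positive in Examples \ref{ex-spca} and \ref{ex-cm}. If $\delta_0>0$, the adaptive penalty of the MIALM grows geometrically, and $\rho_k\|AX^{k+1}-Y^{k+1}\|$ converges to some $\delta\in[\delta_0,2\delta_0]$ (Theorem \ref{thm-adaptive}). If $Z^0=0$, $\rho_0$ is large and the tolerances are small, then $\delta=2\delta_0$ exactly (Theorem \ref{thm-double}).
\item[3)] The iterates converge on no instance of Examples \ref{ex-spca} and \ref{ex-cm}. For weighted $\ell_1$ norms with almost all weights, $(-1)^kX^k$ converges to a global minimizer. We also determine the limit of the scaled residual and the eventual pattern of penalty increases (Theorem \ref{thm-l1}).
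\end{enumerate}
All three statements assume summable tolerances, in the sense of Section \ref{sec-conv}. They follow from an energy that is left unchanged by a multiplier update combined with the reflection $(X,Y)\mapsto(-X,-Y)$.

Section \ref{sec-rel} discusses earlier work, and Section \ref{sec-pre} collects standard facts. Section \ref{sec-method} states the method and introduces the energy. The general convergence results are in Section \ref{sec-conv}, and the $\ell_1$ problems are treated in Section \ref{sec-l1}. Section \ref{sec-con} concludes.

\section{Related works}\label{sec-rel}

Most analyses of the MIALM concern approximate stationary points of the subproblems. Deng, Hu, Wu and Wen \cite{DHWW} and Xu, Jiang, Liu and So \cite{XJLS} proved oracle complexity $O(\epsilon^{-3})$, which is also the order obtained by smoothing without multipliers \cite{BR}. Zhou, Ding and Zhang \cite{ZDZ} proved local linear convergence under a strong second-order condition, allowing nonunique multipliers. As in the classical theory \cite{Ber}, their subproblems are solved near one solution, so the mirror image of that solution plays no role.

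Globally solved subproblems belong to the duality theory of Rockafellar \cite{Roc}. Birgin, Floudas and Mart\'inez \cite{BFM} proved global optimality of cluster points for a safeguarded method, and \cite{DP} contains the manifold version.

Two earlier results are closest to ours. Wang, Yin and Zeng \cite[Proposition 1]{WYZ} gave an example in two variables, which happens to be even, on which the augmented Lagrangian method with bounded penalty diverges while ADMM converges. Dolgopolik \cite{Dol} proved in great generality that multipliers and penalty parameters can both stay bounded only if the augmented dual problem has a solution. He also showed that one of the two sequences is unbounded when two global minimizers have disjoint multiplier sets. The bare fact that $\rho_k\to\infty$ in Theorem \ref{thm-adaptive} is therefore essentially known. These results say that the usual convergence fails. We determine what the method does instead, and we are not aware of an earlier result of this kind.

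The manifold ADMM of \cite{KGB} replaces the joint minimization by one alternating pass. Lin, Yang, Chen and Ma \cite{LYCM} recently proved that it converges with a large fixed penalty under a subtransversality condition. Their applications include Example \ref{ex-dpcp}. Together with Theorem \ref{thm-fixed}, this shows that joint minimization can be a disadvantage.

The multiplier update is a supergradient step on a concave dual function. Concavity alone does not explain our results, because gradient steps of constant length on a convex function can be chaotic \cite{MOCD}. Two-cycles have been established for particular objectives \cite{CB}. Our energy argument is similar in spirit to the one by which Goles and Olivos \cite{GO} proved that symmetric threshold networks have period at most two.

\section{Preliminaries}\label{sec-pre}

\subsection{Riemannian gradient and Moreau envelope}

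We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $P_X$ for the orthogonal projection onto $T_X\M$. The Riemannian gradient is $\grad f(X)=P_X\nabla f(X)$. If $\M$ is compact, there is $\beta>0$ such that every unit-speed geodesic $c$ satisfies
\begin{equation}\label{geod}
\|c(t)-c(0)\|\le t,\qquad \|c(t)-c(0)-tc'(0)\|\le\beta t^2\qquad(t\ge0).
\end{equation}

Let $g$ be convex and $L$-Lipschitz. Its Moreau envelope is $g_\rho(T)=\min_Y\{g(Y)+\frac\rho2\|T-Y\|^2\}$, and the minimizer is denoted by $\prox_{g/\rho}(T)$. The following facts are standard \cite[Chapter 6]{Beck}. We have $Y=\prox_{g/\rho}(T)$ if and only if $\rho(T-Y)\in\partial g(Y)$, and then $\nabla g_\rho(T)=\rho(T-Y)$. The proximal map is $1$-Lipschitz. The gradient $\nabla g_\rho$ is $\rho$-Lipschitz and has norm at most $L$.

\subsection{Semialgebraic sets and functions}

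A set is semialgebraic if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A function is semialgebraic if its graph is.

\begin{lemma}[see \cite{BCR,DM}]\label{lem-sa}
\begin{itemize}
\item[]
\item[(a)] Partial infima, partial suprema and pointwise limits of a semialgebraic family of functions are semialgebraic.
\item[(b)] A bounded semialgebraic function on $[1,\infty)$ has a limit at infinity. If the limit is zero, the function is $O(t^{-\alpha})$ for some $\alpha>0$.
\item[(c)] A semialgebraic set has finitely many connected components. Any two points of one component are joined in it by a continuous path that is $C^1$ outside a finite set.
\item[(d)] The boundary of a semialgebraic subset of $\R^N$ is a null set. A semialgebraic function on an open subset of $\R^N$ is $C^3$ outside a closed null set.
\end{itemize}
\end{lemma}

\section{The method and its energy}\label{sec-method}

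\subsection{Problem reformulation}

The following assumption is in force throughout.

\begin{assumption}\label{assum}
\begin{itemize}
\item[]
\item[A.] $\M$ is a compact smooth submanifold of $\R^{n\times r}$ without boundary, $f$ is smooth on $\R^{n\times r}$, and $g$ is convex and $L$-Lipschitz on $\R^{d\times r}$.
\item[B.] $\M=-\M$, $f(-X)=f(X)$ and $g(-Y)=g(Y)$.
\end{itemize}
\end{assumption}

Let $F^*$ be the optimal value of \eqref{problem} and $\Xs$ its set of global minimizers. For $W=(X,Y)\in\N:=\M\times\R^{d\times r}$, put $\theta(W)=f(X)+g(Y)$ and $h(W)=AX-Y$. The augmented Lagrangian and its partial minimum are
\begin{align*}
\Lag_\rho(W;Z)&=\theta(W)-\ip{Z}{h(W)}+\frac\rho2\|h(W)\|^2,\\
\psi_{\rho,Z}(X)&=\min_Y\Lag_\rho(X,Y;Z)=f(X)+g_\rho(AX-Z/\rho)-\frac{\|Z\|^2}{2\rho}.
\end{align*}
Thus $F_\rho=\psi_{\rho,0}$. The set of multipliers at $X\in\M$ is the compact convex set
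$$\Lambda(X)=\{Z:\ -Z\in\partial g(AX),\ P_X(\nabla f(X)-A^TZ)=0\}.$$
By evenness, $\Lag_\rho(-W;-Z)=\Lag_\rho(W;Z)$ and $\Lambda(-X)=-\Lambda(X)$.

\subsection{Manifold inexact augmented Lagrangian method}

Algorithm \ref{alg} is the method of \cite{DP}. We also consider its \emph{fixed-penalty} version, in which $\rho_k=\rho$ for all $k$.

\begin{algorithm}[ht]
\caption{MIALM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W^0\in\N$, $\|Z^0\|\le L$, $\rho_0\ge1$, $\sigma>1$, $0<\tau<1$.
\FOR{$k=0,1,\dots$}
\STATE Compute $X^{k+1}$ by approximately minimizing $\psi_k:=\psi_{\rho_k,Z^k}$ over $\M$.
\STATE Set $Y^{k+1}=\prox_{g/\rho_k}(AX^{k+1}-Z^k/\rho_k)$.
\STATE Set $V^{k+1}=\rho_kh(W^{k+1})$ and $Z^{k+1}=Z^k-V^{k+1}$.
\STATE If $\|h(W^{k+1})\|_\infty\le\tau\|h(W^k)\|_\infty$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\sigma\rho_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

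We call $V^k$ the \emph{scaled residual}. The proximal step gives $-Z^{k+1}\in\partial g(Y^{k+1})$. Hence $\|Z^k\|\le L$, $\|V^k\|\le2L$, and $\{W^k\}$ is bounded.

\begin{remark}
In \cite{DP} the multiplier is also projected onto a box. We assume that the box contains all subgradients of $g$, so that the projection has no effect. This is the case for the parameters used there, where $g=\mu\|\cdot\|_1$ with $\mu<1$ and the bounds are $\pm100$.
\end{remark}

\subsection{Accuracy of the subproblem}

We use three nonnegative measures of how well $W$ solves the subproblem with multiplier $Z$:
\begin{align*}
G_\rho(W;Z)&=\rho\big(\Lag_\rho(W;Z)-\min_\N\Lag_\rho(\cdot\,;Z)\big)&&\text{(global gap)},\\
\Delta_\rho(W;Z)&=\rho\big(\Lag_\rho(W;Z)-\psi_{\rho,Z}(X)\big)&&\text{(gap in $Y$)},\\
S_\rho(W;Z)&=\Delta_\rho(W;Z)+\big\|P_X\big(\nabla f(X)-A^T(Z-\rho h(W))\big)\big\|^2&&\text{(stationarity)}.
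\end{align*}
Each is invariant under $(W,Z)\mapsto(-W,-Z)$. Each is also \emph{convex in $Z$}, because $\Lag_\rho$ is affine in $Z$ and a minimum of affine functions is concave. Below, $C$ denotes positive constants that do not depend on $\rho\ge1$, $W$, $Z$ or $k$.

\begin{lemma}\label{lem-acc}
Let $\rho\ge1$, $W\in\N$, $\hat Y=\prox_{g/\rho}(AX-Z/\rho)$ and $\hat Z=Z-\rho(AX-\hat Y)$. Then $-\hat Z\in\partial g(\hat Y)$. Moreover, there is $\ell>0$, depending only on the problem, such that
\begin{gather}
\|\hat Z-(Z-\rho h(W))\|=\rho\|\hat Y-Y\|\le\sqrt{2\Delta_\rho(W;Z)},\label{acc1}\\
\|\grad\psi_{\rho,Z}(X)\|^2\le2\ell\rho\big(\psi_{\rho,Z}(X)-\min_\M\psi_{\rho,Z}\big),\label{acc2}\\
S_\rho(W;Z)\le C\big(\Delta_\rho(W;Z)+\|\grad\psi_{\rho,Z}(X)\|^2\big),\qquad S_\rho(W;Z)\le C\,G_\rho(W;Z).\label{acc3}
\end{gather}
\end{lemma}

\begin{proof}
The function $\Lag_\rho(X,\cdot\,;Z)$ is $\rho$-strongly convex with minimizer $\hat Y$. This gives the inclusion and \eqref{acc1}.

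Write $\psi=\psi_{\rho,Z}$. Its gradient at $X$ is $\nabla f(X)-A^T\hat Z$. On the convex hull of $\M$, the gradient is bounded by $C$ and is $C\rho$-Lipschitz. As in \cite{BAC}, it follows from \eqref{geod} that
$$\psi(c(t))\le\psi(X)+t\ip{\grad\psi(X)}{c'(0)}+\tfrac12\ell\rho t^2$$
along every unit-speed geodesic from $X$, with $\ell$ independent of $\rho$ and $Z$. So a geodesic gradient step with step size $1/(\ell\rho)$ decreases $\psi$ by at least $\|\grad\psi(X)\|^2/(2\ell\rho)$. This proves \eqref{acc2}.

The first bound in \eqref{acc3} follows from \eqref{acc1} and the formula for $\nabla\psi$. The second then follows from \eqref{acc2}, because $G_\rho=\Delta_\rho+\rho(\psi(X)-\min_\M\psi)$.
\end{proof}

\subsection{The reflection identity}

Define the energy and its minimum over $W$ by
$$E_\rho(W;Z)=\rho\big(\Lag_\rho(W;Z)-F^*\big)+\|Z\|^2,\qquad\Phi_\rho(Z)=\min_\N E_\rho(\cdot\,;Z).$$
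Thus $E_\rho(W;Z)=\Phi_\rho(Z)+G_\rho(W;Z)$.

\begin{lemma}\label{lem-id}
Let $W\in\N$, $V=\rho h(W)$ and $Z^+=Z-V$. Then
$$E_\rho(-W;Z^+)=E_\rho(W;Z)\ge-L^2.$$
\end{lemma}

\begin{proof}
Completing the square gives
\begin{equation}\label{square}
E_\rho(W;Z)=\rho(\theta(W)-F^*)+\tfrac14\|V\|^2+\|Z-\tfrac12V\|^2.
\end{equation}
Replacing $(W,Z)$ by $(-W,Z^+)$ preserves $\theta$ and replaces $V$ by $-V$. It replaces $Z-\frac12V$ by $Z^++\frac12V$, which is the same matrix. This proves the equality. Since $\theta(W)\ge F(X)-L\|h(W)\|$, the right side of \eqref{square} is at least $-L\|V\|+\frac14\|V\|^2\ge-L^2$.
\end{proof}

Thus the energy decreases whenever the next subproblem improves on $-W$. If little improvement is possible, then $W$ nearly solves the subproblems for both $Z$ and $-Z^+$. The midpoint of these two multipliers is $V/2$, and this is where the factor one half comes from. We measure stationarity for the penalty problem with parameter $\rho/2$ by
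$$R_\rho(W)=\|\grad F_{\rho/2}(X)\|+\rho\,\|Y-\prox_{2g/\rho}(AX)\|.$$

\begin{lemma}\label{lem-mid}
For $\rho\ge1$ and with the notation of Lemma \ref{lem-id},
$$R_\rho(W)^2\le C\big(S_\rho(W;Z)+S_\rho(-W;Z^+)\big).$$
\end{lemma}

\begin{proof}
By symmetry and convexity, $2S_\rho(W;V/2)\le S_\rho(W;Z)+S_\rho(-W;Z^+)$. So it suffices to show that $R_\rho(W)^2\le C S_\rho(W;V/2)$.

Apply Lemma \ref{lem-acc} with the multiplier $V/2$. Then $\hat Z=-V/2+\rho(\hat Y-Y)$, and
$$T:=\hat Y-\tfrac2\rho\hat Z=AX-(\hat Y-Y).$$
Since $-\hat Z\in\partial g(\hat Y)$, we have $\prox_{2g/\rho}(T)=\hat Y$ and $\nabla g_{\rho/2}(T)=-\hat Z$. The Lipschitz bounds for these two maps give
$$\|Y-\prox_{2g/\rho}(AX)\|\le2\|\hat Y-Y\|,\qquad\|\nabla g_{\rho/2}(AX)-\tfrac12V\|\le\tfrac32\rho\|\hat Y-Y\|.$$
Now $\grad F_{\rho/2}(X)=P_X(\nabla f(X)+A^T\nabla g_{\rho/2}(AX))$, while the second term of $S_\rho(W;V/2)$ is $\|P_X(\nabla f(X)+\frac12A^TV)\|^2$. The claim follows from \eqref{acc1}.
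\end{proof}

\section{Convergence analysis}\label{sec-conv}

Let $\eta_k\ge0$ be tolerances. We consider two kinds of inner solver.
\begin{enumerate}
\item[1)] The output is nearly stationary and is as good as a gradient step from $-X^k$. That is, for a fixed $a>0$,
\begin{equation}\label{local}
\begin{aligned}
a\|\grad\psi_k(X^{k+1})\|^2&\le\eta_k,\\
a\|\grad\psi_k(-X^k)\|^2&\le\rho_k\big(\psi_k(-X^k)-\psi_k(X^{k+1})\big)+\eta_k.
\end{aligned}
\end{equation}
\item[2)] The output is a global minimizer up to $\epsilon_k=\eta_k/\rho_k$. That is,
\begin{equation}\label{global}
G_{\rho_k}(W^{k+1};Z^k)\le\eta_k.
\end{equation}
\end{enumerate}

\begin{remark}
Condition \eqref{global} is the global condition of \cite{DP}. By \eqref{acc2}, it implies \eqref{local} with $a=1/(2\ell)$. For $\eta_k>0$, condition \eqref{local} requires no global optimization: run gradient descent with step size $1/(\ell\rho_k)$ from both $X^k$ and $-X^k$, take at least one step, and keep the better output. We will assume $\sum\eta_k<\infty$. In case 2) this holds, for example, for $\epsilon_k=0.9^k$ and $\sigma=1.05$.
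\end{remark}

We begin with a fixed penalty.

\begin{theorem}\label{thm-fixed}
Suppose that $\rho_k=\rho\ge1$ for all $k$ and that \eqref{local} holds. Then, for all $K$,
\begin{equation}\label{fixedbound}
\sum_{k=1}^KR_\rho(W^k)^2\le C\Big(E_\rho(W^1;Z^0)+L^2+\sum_{k=0}^K\eta_k\Big),
\end{equation}
where $C$ depends only on the problem and on $a$. Under \eqref{global} we have $E_\rho(W^1;Z^0)\le L^2+\eta_0$, so the bound is uniform in $\rho$. If $\sum\eta_k<\infty$, then every cluster point $(X,Y)$ of $\{W^k\}$ satisfies
$$\grad F_{\rho/2}(X)=0,\qquad Y=\prox_{2g/\rho}(AX).$$
In particular, it is infeasible unless $0\in\partial g(AX)$.
\end{theorem}

\begin{proof}
Put $E_k=E_\rho(W^{k+1};Z^k)$. For $k\ge1$, Lemma \ref{lem-id} gives $E_{k-1}=E_\rho(-W^k;Z^k)$. Since $\Delta_\rho(W^{k+1};Z^k)=0$, conditions \eqref{local} and \eqref{acc3} yield
\begin{align*}
E_{k-1}-E_k&=\Delta_\rho(-W^k;Z^k)+\rho\big(\psi_k(-X^k)-\psi_k(X^{k+1})\big)\\
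&\ge C^{-1}S_\rho(-W^k;Z^k)-\eta_k.
\end{align*}
They also yield $S_\rho(W^k;Z^{k-1})\le C\eta_{k-1}$. By Lemma \ref{lem-mid},
$$R_\rho(W^k)^2\le C(E_{k-1}-E_k+\eta_k+\eta_{k-1}).$$
Summing and using $E_K\ge-L^2$ proves \eqref{fixedbound}. Testing with a feasible global minimizer gives $\Phi_\rho(Z)\le\|Z\|^2$, so $E_0\le L^2+\eta_0$ under \eqref{global}. The remaining claims follow from the continuity of $R_\rho$ and the characterization of the proximal map.
\end{proof}

\begin{corollary}\label{cor-local}
Suppose that $0\notin\partial g(AX)$ for all $X\in\M$. If Algorithm \ref{alg} satisfies \eqref{local} with $\sum\eta_k<\infty$, then $\rho_k\to\infty$.
\end{corollary}

\begin{proof}
Otherwise $\rho_k$ is eventually constant, and the penalty test forces $h(W^k)\to0$. This contradicts Theorem \ref{thm-fixed}, applied to the tail of the sequence.
\end{proof}

We now let the penalty vary. \emph{From here on, $\M$, $f$ and $g$ are semialgebraic.} To compare energies with different penalties, we use the value function and its rescalings
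$$p(U)=\min_{X\in\M}\{f(X)+g(AX-U)\},\qquad q_\rho(V)=\rho\big(p(V/\rho)-F^*\big).$$
Each $q_\rho$ is even and $L$-Lipschitz, and $q_\rho(0)=0$. By Lemma \ref{lem-sa}(a,b), $q_\rho$ has a semialgebraic pointwise limit $q$ as $\rho\to\infty$. The common Lipschitz constant makes the convergence uniform on bounded sets. The limit $q$ is even, $L$-Lipschitz and positively homogeneous. Applying Lemma \ref{lem-sa}(a,b) again, we find $\alpha>0$ with
\begin{equation}\label{rate}
\max_{\|V\|\le4L}|q_\rho(V)-q(V)|\le C\rho^{-\alpha}\qquad(\rho\ge1).
\end{equation}
Define
$$D(Z)=\max_{\|V\|\le1}\{\ip ZV-q(V)\},\qquad\delta_0=D(0).$$
The function $D$ is convex and even, so $D\ge\delta_0\ge0$. Also $q(V)\ge-\delta_0\|V\|$.

Put $m_\rho(V;Z)=q_\rho(V)-\ip ZV+\frac12\|V\|^2$, and define $m(V;Z)$ in the same way with $q$ in place of $q_\rho$. Minimizing along rays shows that $\min m(\cdot\,;Z)=-\frac12D(Z)^2$, and that every minimizer $V$ satisfies
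\begin{equation}\label{ray}
\|V\|=D(Z),\qquad q(V)=\ip ZV-\|V\|^2.
\end{equation}
By the definition of $p$, we have $\Phi_\rho(Z)=\|Z\|^2+\min m_\rho(\cdot\,;Z)$. If $\|Z\|\le L$, then $m_\rho(\cdot\,;Z)$ and $m(\cdot\,;Z)$ vanish at $0$ and are positive for $\|V\|>4L$. Hence \eqref{rate} gives
\begin{equation}\label{philim}
\big|\Phi_\rho(Z)-\|Z\|^2+\tfrac12D(Z)^2\big|\le C\rho^{-\alpha}\qquad(\|Z\|\le L).
\end{equation}

\begin{lemma}\label{lem-limit}
Let $\rho_j\to\infty$, $Z_j\to Z$ and $G_{\rho_j}(W_j;Z_j)\to0$. Then $V_j=\rho_jh(W_j)$ is bounded. Along any subsequence with $(X_j,V_j)\to(X,V)$, the following hold.
\begin{itemize}
\item[(a)] $V$ minimizes $m(\cdot\,;Z)$, and $\rho_j(\theta(W_j)-F^*)\to q(V)$.
\item[(b)] $X\in\Xs$ and $Z-V\in\Lambda(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
The gap $G_{\rho_j}(W_j;Z_j)$ is the sum of the two nonnegative terms
$$\rho_j(\theta(W_j)-F^*)-q_{\rho_j}(V_j)\qquad\text{and}\qquad m_{\rho_j}(V_j;Z_j)-\min m_{\rho_j}(\cdot\,;Z_j).$$
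So both tend to zero. The second is at least $\frac12\|V_j\|^2-(L+\|Z_j\|)\|V_j\|$, and hence $V_j$ is bounded. Uniform convergence of $q_\rho$ on bounded sets now gives (a).

It follows that $\theta(W_j)\to F^*$ and $Y_j\to AX$, so $X\in\Xs$. By \eqref{acc1}, $\hat Y_j\to AX$ and $\hat Z_j\to Z-V$. The graph of $\partial g$ is closed, so $-(Z-V)\in\partial g(AX)$. Finally, \eqref{acc3} gives $P_X(\nabla f(X)-A^T(Z-V))=0$.
\end{proof}

The next proposition identifies $\delta_0$ as the constant of the plain penalty method. It also shows that no bounded choice of multipliers does better.

\begin{proposition}\label{prop-pen}
\begin{itemize}
\item[]
\item[(a)] Let $\rho_j\to\infty$, let $Z_j$ be bounded, and let $G_{\rho_j}(W_j;Z_j)\to0$. Then $\rho_j\|h(W_j)\|-D(Z_j)\to0$. Hence $\liminf\rho_j\|h(W_j)\|\ge\delta_0$, and the limit is $\delta_0$ if $Z_j=0$ for all $j$.
\item[(b)] $\rho(F^*-\min_\M F_\rho)\to\delta_0^2/2$ as $\rho\to\infty$.
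\item[(c)] If $0\notin\partial g(AX)$ for some $X\in\Xs$, then $\delta_0>0$.
\end{itemize}
\end{proposition}

\begin{proof}
For (a), pass to subsequences and use Lemma \ref{lem-limit}(a) and \eqref{ray}. Part (b) is \eqref{philim} at $Z=0$. For (c), suppose that $\delta_0=0$. Then (b) gives $G_\rho((X,AX);0)\to0$ for every $X\in\Xs$, and Lemma \ref{lem-limit}(b) gives $0\in\Lambda(X)$.
\end{proof}

\begin{lemma}\label{lem-descent}
Suppose that \eqref{global} holds and that $\rho_{k+1}\in\{\rho_k,\sigma\rho_k\}$ for all $k$. Put $\Gamma_k=G_{\rho_k}(W^{k+1};-Z^{k+1})$. Then, for $0\le i\le K$,
$$\Phi_{\rho_K}(Z^K)+\sum_{k=i}^{K-1}\Gamma_k\le\Phi_{\rho_i}(Z^i)+\sum_{k=i}^{K-1}\eta_k+\frac{C\rho_0^{-\alpha}}{1-\sigma^{-\alpha}}.$$
\end{lemma}

\begin{proof}
By symmetry and Lemma \ref{lem-id},
$$\Phi_{\rho_k}(Z^{k+1})+\Gamma_k=E_{\rho_k}(-W^{k+1};Z^{k+1})=E_{\rho_k}(W^{k+1};Z^k)\le\Phi_{\rho_k}(Z^k)+\eta_k.$$
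Replacing $\Phi_{\rho_k}(Z^{k+1})$ by $\Phi_{\rho_{k+1}}(Z^{k+1})$ costs nothing if the penalty is unchanged. By \eqref{philim}, it costs at most $C\rho_k^{-\alpha}$ otherwise. Each value $\rho_0\sigma^j$ is left at most once, so these costs are bounded by a geometric series.
\end{proof}

\begin{theorem}\label{thm-adaptive}
Suppose that $\delta_0>0$ and that Algorithm \ref{alg} satisfies \eqref{global} with $\sum\eta_k<\infty$. Then the following hold.
\begin{itemize}
\item[(a)] $\sum_kR_{\rho_k}(W^{k+1})^2<\infty$.
\item[(b)] There are $c>0$ and $\kappa>1$ such that $\rho_k\ge c\kappa^k$ for all $k$.
\item[(c)] There is a finite set $\mathcal D\subset[\delta_0,2\delta_0]$, depending only on the problem, and a number $\delta\in\mathcal D$ such that
$$\rho_k\|AX^{k+1}-Y^{k+1}\|\to\delta,\qquad\rho_k\big(\theta(W^{k+1})-F^*\big)\to-\delta^2/2.$$
\item[(d)] If $(X,X',Z)$ is a cluster point of $(X^k,X^{k+1},Z^k)$, then $X,X'\in\Xs$ and $Z\in\Lambda(X)\cap\Lambda(-X')$.
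\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $\Phi_\rho\ge-L^2$, Lemma \ref{lem-descent} gives $\sum\Gamma_k<\infty$. By Lemma \ref{lem-mid} and \eqref{acc3}, $R_{\rho_k}(W^{k+1})^2\le C(\eta_k+\Gamma_k)$. This proves (a). Using the convexity of $G_\rho$ in $Z$, we also obtain
\begin{equation}\label{three}
G_{\rho_k}(W^{k+1};Z^k)\to0,\quad G_{\rho_k}(W^{k+1};-Z^{k+1})\to0,\quad G_{\rho_k}(W^{k+1};\tfrac12V^{k+1})\to0.
\end{equation}

(b) Suppose that $\rho_k=\rho$ for all large $k$. Then $h(W^k)\to0$. By the third limit in \eqref{three}, a cluster point $W$ satisfies $h(W)=0$ and $G_\rho(W;0)=0$. Hence $\min F_\rho\ge F^*$. Since $F_\rho$ is nondecreasing in $\rho$, this contradicts Proposition \ref{prop-pen}(b).

So $\rho_k\to\infty$, and Proposition \ref{prop-pen}(a) gives $\liminf\|V^k\|\ge\delta_0$. Choose $N$ with $2L\tau^N\sqrt{dr}<\delta_0$. If $\rho_k=\rho_{k+N+1}$, then the penalty tests give
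$$\|V^{k+N+1}\|\le\sqrt{dr}\,\tau^N\|V^{k+1}\|_\infty\le2L\tau^N\sqrt{dr}.$$
This is impossible for large $k$. Thus $\rho_{k+N+1}\ge\sigma\rho_k$ for all large $k$.

(c) Let $\mathcal V$ be the semialgebraic set of all $V$ that minimize $m(\cdot\,;V/2)$. By Lemma \ref{lem-limit}(a) and the third limit in \eqref{three}, it contains every cluster point of $\{V^k\}$. For $V\in\mathcal V$, formula \eqref{ray} gives
\begin{equation}\label{onV}
\|V\|=D(V/2)\ge\delta_0,\qquad q(V)=-\tfrac12\|V\|^2.
\end{equation}
Since $q(V)\ge-\delta_0\|V\|$, the set $\mathcal D=\{\|V\|:V\in\mathcal V\}$ lies in $[\delta_0,2\delta_0]$.

Let $V,V'\in\mathcal V$. By \eqref{onV}, the inequality $m(V;V/2)\le m(V';V/2)$ reads $\ip V{V'}\le\|V\|^2$. Equivalently, $\|V'\|^2-\|V\|^2\le\|V'-V\|^2$. Exchanging $V$ and $V'$, we get
$$\big|\,\|V'\|^2-\|V\|^2\big|\le\|V'-V\|^2.$$
So $\|V\|^2$ has derivative zero along every $C^1$ path in $\mathcal V$. By Lemma \ref{lem-sa}(c), $\mathcal D$ is finite.

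The first two limits in \eqref{three} and Proposition \ref{prop-pen}(a) give
$$\|V^{k+1}\|-D(Z^k)\to0,\qquad\|V^k\|-D(-Z^k)\to0.$$
Since $D$ is even, $\|V^{k+1}\|-\|V^k\|\to0$. A bounded sequence with vanishing increments and finitely many cluster points converges. Hence $\|V^k\|\to\delta\in\mathcal D$. The second limit in (c) follows from Lemma \ref{lem-limit}(a) and \eqref{onV}.

(d) We apply Lemma \ref{lem-limit}(b) along a suitable subsequence. For the pairs $(W^k;Z^{k-1})$ it gives $X\in\Xs$ and $Z\in\Lambda(X)$, because $Z^{k-1}-V^k=Z^k$. For the pairs $(W^{k+1};-Z^{k+1})$ it gives $X'\in\Xs$ and $-Z\in\Lambda(X')$, because $-Z^{k+1}-V^{k+1}=-Z^k$.
\end{proof}

With the usual choice $Z^0=0$, the first subproblem is the plain penalty problem. The next theorem shows that the first multiplier update doubles the scaled residual and that no later update repairs this.

\begin{theorem}\label{thm-double}
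Let $\delta_0>0$, and fix $\sigma>1$ and $\varepsilon>0$. There are $\bar\rho$ and $\bar\eta>0$ with the following property. Suppose that $Z^0=0$, $\rho_0\ge\bar\rho$, and \eqref{global} holds with $\sum\eta_k\le\bar\eta$. Then, for both the fixed and the adaptive penalty, $\big|\|V^1\|-\delta_0\big|\le\varepsilon$ and
$$\big|\|V^{k+1}\|-2\delta_0\big|\le\varepsilon,\qquad\|Z^{k+1}+Z^k\|\le\varepsilon\qquad\text{for all }k\ge1.$$
For the adaptive penalty, moreover, $\delta=2\delta_0$ and
$$F_{\rho_k/2}(X^{k+1})-\min_\M F_{\rho_k/2}=o(1/\rho_k).$$
\end{theorem}

\begin{proof}
In this paragraph, $o(1)$ denotes a quantity that tends to zero as $\bar\rho\to\infty$ and $\bar\eta\to0$, uniformly over $k$ and over all admissible runs. Lemma \ref{lem-limit}(a) and \eqref{ray} at $Z=0$ give
$$\|V^1\|=\delta_0+o(1),\qquad q(V^1)=-\delta_0^2+o(1).$$
We have $Z^1=-V^1$. Testing the definition of $D$ with $V^1/\|V^1\|$ gives
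$$D(Z^1)=D(V^1)\ge\|V^1\|-q(V^1)/\|V^1\|=2\delta_0+o(1).$$
By \eqref{philim}, $\Phi_{\rho_1}(Z^1)\le-\delta_0^2+o(1)$. Lemma \ref{lem-descent} and \eqref{global} then give $E_{\rho_k}(W^{k+1};Z^k)\le-\delta_0^2+o(1)$ for all $k\ge1$. On the other hand, by \eqref{rate},
$$\rho_k(\theta(W^{k+1})-F^*)\ge q_{\rho_k}(V^{k+1})\ge-\delta_0\|V^{k+1}\|-o(1).$$
Insert both bounds in \eqref{square} and note that $Z^k-\frac12V^{k+1}=\frac12(Z^k+Z^{k+1})$. This yields
$$\big(\|V^{k+1}\|-2\delta_0\big)^2+\|Z^k+Z^{k+1}\|^2\le o(1),$$
which proves the first assertion.

We may assume that $\varepsilon$ is smaller than the distance from $2\delta_0$ to every other point of the finite set $\mathcal D$. Then $\delta=2\delta_0$ for the adaptive penalty. By Theorem \ref{thm-adaptive}(c), as $k\to\infty$,
$$\rho_k\big(F_{\rho_k/2}(X^{k+1})-F^*\big)\le\rho_k\big(\theta(W^{k+1})-F^*\big)+\tfrac14\|V^{k+1}\|^2\to-\delta_0^2.$$
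By Proposition \ref{prop-pen}(b), $\rho_k(\min_\M F_{\rho_k/2}-F^*)$ also tends to $-\delta_0^2$. This proves the last assertion.
\end{proof}

\section{Compressed modes and sparse PCA}\label{sec-l1}

In this section $A=I$, $0\notin\M$, and
$$g(Y)=\ip{\mu}{|Y|}=\sum_{i,j}\mu_{ij}|Y_{ij}|$$
with positive weights $\mu_{ij}$. By Proposition \ref{prop-pen}(c), $\delta_0>0$. A \emph{run} means a sequence generated by Algorithm \ref{alg} that satisfies \eqref{global} with $\sum\eta_k<\infty$.

\subsection{Generic weights}

The Stiefel manifold need not be transverse to a coordinate subspace \cite{CH}, so we do not assume that multipliers are unique. The following lemma is in the spirit of the genericity results of Drusvyatskiy, Ioffe and Lewis \cite{DIL}. Their linear perturbations would destroy evenness, so we perturb the weights instead.

\begin{lemma}\label{lem-generic}
For almost every $\mu$, the following hold.
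\begin{itemize}
\item[(a)] All $X\in\Xs$ have the same matrix $|X|$ of absolute values. In particular, $\Xs$ is finite.
\item[(b)] For every $\bar X\in\Xs$ and every $Z\in\Lambda(\bar X)$, there is $b>0$ such that $\Lag_b(W;Z)\ge F^*$ for all $W\in\N$ near $(\bar X,\bar X)$.
\end{itemize}
\end{lemma}

\begin{proof}
The optimal value $v(\mu)=\min_\M\{f(X)+\ip\mu{|X|}\}$ is concave and semialgebraic. For each $s\in\{-1,0,1\}^{n\times r}$, the set of weights for which some global minimizer has sign pattern $s$ is semialgebraic. By Lemma \ref{lem-sa}(d), almost every $\mu$ lies on the boundary of none of these sets and has a neighborhood on which $v$ is $C^3$. Fix such a $\mu$.

For every global minimizer $X$, the matrix $|X|$ is a supergradient of $v$ at $\mu$. So $|X|=\nabla v(\mu)$, which proves (a).

Let $\bar X\in\Xs$ have sign pattern $s$. For all $\mu'$ near $\mu$, there is a global minimizer with the same pattern. It must be $X(\mu')=s\odot\nabla v(\mu')$, where $\odot$ is the entrywise product. Also $\nabla v(\mu')$ vanishes wherever $s$ does. Fix $Z\in\Lambda(\bar X)$ and put $\lambda(X)=f(X)-\ip ZX$. Then $\grad\lambda(\bar X)=0$, and $\lambda=F$ on matrices with sign pattern $s$.

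Call $\xi\in T_{\bar X}\M$ \emph{critical} if $\ip{\nabla f(\bar X)}\xi+g'(\bar X;\xi)=0$. We claim that
\begin{equation}\label{sosc}
\Hess\lambda(\bar X)[\xi,\xi]>0\qquad\text{for every critical }\xi\ne0.
\end{equation}
Put $\zeta_{ij}=s_{ij}\xi_{ij}$ if $s_{ij}\neq0$, and $\zeta_{ij}=|\xi_{ij}|$ otherwise. Let $c$ be a smooth curve in $\M$ with $c(0)=\bar X$ and $c'(0)=\xi$. For small $t\ge0$ and some constant $K$,
$$|c(t)|=|\bar X|+t\zeta+O(t^2),\qquad F(c(t))\le v(\mu)+Kt^2.$$
For $B\in\ker\nabla^2v(\mu)$, compare the second-order terms in
$$v(\mu+tB)\le F(c(t))+t\ip B{|c(t)|}.$$
This gives $0\le K+\ip B\zeta$ for all $B$ in the kernel. So $\zeta$ is orthogonal to the kernel, and $\zeta=\nabla^2v(\mu)[B]$ for some matrix $B$. Hence $\zeta$ and $\xi$ vanish wherever $s$ does, and $\xi$ is the velocity at $t=0$ of the $C^2$ curve $X(\mu+tB)$ in $\M$. Along this curve,
\begin{align*}
\lambda(X(\mu+tB))&=v(\mu+tB)-t\ip B{\nabla v(\mu+tB)}\\
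&=v(\mu)-\tfrac12t^2\ip B{\nabla^2v(\mu)[B]}+o(t^2).
\end{align*}
Since $\nabla^2v(\mu)$ is negative semidefinite and $\nabla^2v(\mu)[B]=\zeta\neq0$, the claim \eqref{sosc} follows.

The last step is the classical argument for local saddle points \cite{Ber}. If (b) fails, there are $W_j\to(\bar X,\bar X)$ with
$$0>\Lag_j(W_j;Z)-F^*=\big[\lambda(X_j)-\lambda(\bar X)\big]+\big[g(Y_j)+\ip Z{Y_j}\big]+\tfrac j2\|X_j-Y_j\|^2.$$
The last two terms are nonnegative, so the first is negative and $t_j=\|X_j-\bar X\|>0$. The first term is $O(t_j^2)$, and hence so are the other two. Thus $X_j-Y_j=o(t_j)$. Along a subsequence, $(X_j-\bar X)/t_j$ and $(Y_j-\bar X)/t_j$ converge to the same unit tangent vector $\xi$. Dividing the second term by $t_j$ gives $g'(\bar X;\xi)+\ip Z\xi=0$. Since $\ip Z\xi=\ip{\nabla f(\bar X)}\xi$, the vector $\xi$ is critical. Dividing the first term by $t_j^2$ gives $\Hess\lambda(\bar X)[\xi,\xi]\le0$, which contradicts \eqref{sosc}.
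\end{proof}

\begin{theorem}\label{thm-l1}
\begin{itemize}
\item[]
\item[(a)] For every $\mu$ and every run, $\limsup_kX^k_{ij}X^{k+1}_{ij}\le0$ for all $i,j$. In particular, $\{X^k\}$ does not converge.
\item[(b)] For almost every $\mu$ and every run, there is $\bar X\in\Xs$ such that
$$(-1)^kX^k\to\bar X,\qquad(-1)^kV^k\to-2Z^\circ,\qquad Z^{k+2}-Z^k\to0,$$
where $Z^\circ$ is the element of least norm in $\Lambda(\bar X)$.
\item[(c)] In case (b), the penalty is eventually increased at every iteration if $\sigma\tau<1$, and at exactly every second iteration if $\sigma\tau>1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $(X,X',Z)$ be as in Theorem \ref{thm-adaptive}(d). If $X_{ij}$ and $X'_{ij}$ are both nonzero, then
$$-\mu_{ij}\sign X_{ij}=Z_{ij}=\mu_{ij}\sign X'_{ij}.$$
So $X_{ij}X'_{ij}\le0$ in all cases. Since $0\notin\M$, we cannot have $X=X'$.

(b) Let $\mu$ be as in Lemma \ref{lem-generic}. Then $|X|=|X'|$, and so $X'=-X$. Thus $X^{k+1}+X^k\to0$. The sequence $(-1)^kX^k$ has vanishing increments and finitely many cluster points, so it converges to some $\bar X\in\Xs$. Since $h(W^k)\to0$, also $(-1)^kW^k\to(\bar X,\bar X)$.

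Let $V$ be a cluster point of $(-1)^kV^k$. By symmetry, the third limit in \eqref{three} and Lemma \ref{lem-limit}(b) give $-V/2\in\Lambda(\bar X)$. Take any $Z\in\Lambda(\bar X)$, and take $b$ from Lemma \ref{lem-generic}(b). Along the subsequence that defines $V$, Theorem \ref{thm-adaptive}(c) gives
$$0\le\rho_{k-1}\big(\Lag_b((-1)^kW^k;Z)-F^*\big)\to-\tfrac12\|V\|^2-\ip ZV.$$
So $\ip Z{-V/2}\ge\|V/2\|^2$ for all $Z\in\Lambda(\bar X)$, which means that $-V/2=Z^\circ$. Finally, $Z^{k+2}-Z^k=-(V^{k+1}+V^{k+2})\to0$.

(c) By (b), $\|V^k\|_\infty$ has a positive limit. Hence
$$\frac{\|h(W^{k+1})\|_\infty}{\|h(W^k)\|_\infty}=(1+o(1))\frac{\rho_{k-1}}{\rho_k}.$$
For large $k$, the test therefore fails whenever $\rho_k=\rho_{k-1}$. When $\rho_k=\sigma\rho_{k-1}$, it passes if $\sigma\tau>1$ and fails if $\sigma\tau<1$.
\end{proof}

\subsection{Equal weights}

Examples \ref{ex-spca} and \ref{ex-cm} both have the form
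\begin{equation}\label{trace}
\min\ \tr(X^THX)+\mu\|X\|_1\quad\text{s.t.}\quad X^TX=I_r,
\end{equation}
with a symmetric matrix $H$ and a scalar $\mu>0$.

\begin{corollary}\label{cor-trace}
For every instance of \eqref{trace}, we have $\delta_0\ge\mu\sqrt r$, so all results of Section \ref{sec-conv} apply. Every run satisfies $\liminf\|X^{k+1}-X^k\|^2\ge2r$. If the minimizer is unique up to the signs and order of its columns, and these columns have distinct $\ell_1$ norms, then $(-1)^kX^k$ converges. For $r=1$ this condition holds for almost every $H$.
\end{corollary}

\begin{proof}
Lemma \ref{lem-limit} with $Z_j=0$ and \eqref{ray} give $X\in\Xs$ and an element of $\Lambda(X)$ with norm $\delta_0$. This element has at least $r$ entries of modulus $\mu$, so $\delta_0\ge\mu\sqrt r$. The bound on $\|X^{k+1}-X^k\|$ follows from Theorem \ref{thm-l1}(a).

For the convergence claim, we show that distinct minimizers have no common multiplier. Theorem \ref{thm-adaptive}(d) then gives $X^{k+1}+X^k\to0$, which suffices because $\Xs$ is finite. Let $-\mu U\in\Lambda(X)\cap\Lambda(\tilde X)$, where the columns satisfy $\tilde x_j=\pm x_{\pi(j)}$ for a permutation $\pi$. The matrix $2HX+\mu U$ is normal to the Stiefel manifold at $X$, so $X^TU$ is symmetric. Therefore
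$$\|x_{\pi(j)}\|_1=|x_{\pi(j)}^Tu_j|=|x_j^Tu_{\pi(j)}|\le\|x_j\|_1.$$
Summing over $j$ shows that equality holds throughout, so $\pi$ is the identity. Since $u_j^Tx_j$ and $u_j^T\tilde x_j$ are both positive, $\tilde X=X$.

For $r=1$, the optimal value is concave in $H$, and $xx^T$ is a supergradient for every minimizer $x$. Wherever this function is differentiable, $x$ is unique up to sign.
\end{proof}

The exceptional weights in Theorem \ref{thm-l1}(b) cannot be dropped, even for exact solves.

\begin{example}[Period four]
In \eqref{trace} take $n=r=2$, $H=0$, $\mu=1$ and $\rho_0\ge4$. Let $J$ be the all-ones matrix and $\Pi=J-I$. We first check that $I$ and $\Pi$ minimize $\psi_{\rho,J}$ for every $\rho\ge4$.

Put $s=1/\rho$. Let $e(t)=t^2/(2s)$ for $|t|\le s$, and $e(t)=|t|-s/2$ otherwise. The entries of an orthogonal $2\times2$ matrix are $c,c,t,-t$ in some order, with $c^2+t^2=1$ and $t\ge0$. Up to a constant, $\psi_{\rho,J}$ equals
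$$\varphi=2e(c-s)+e(t-s)+e(t+s),$$
which is $2-2s$ at $I$ and at $\Pi$. To bound $\varphi$ from below, we may assume $c\ge0$, and we use $2e(c-s)\ge\max\{2c-3s,0\}$.
\begin{itemize}
\item If $t\le2s$, then $\varphi\ge2c-2s+t^2/(2s)\ge2-2s$, because $c\ge1-t^2$.
\item If $2s\le t\le1-s/2$, then $\varphi\ge2(c+t)-4s\ge2-2s$. Indeed, $t+\sqrt{1-t^2}$ is concave and is at least $1+s$ at both endpoints.
\item If $t\ge1-s/2$, then $\varphi\ge2t-s\ge2-2s$.
\end{itemize}
Now start from $Z^0=J$ and choose $X^1=I$. This gives $Z^1=J-2I$. Changing the signs of both diagonal entries is a symmetry of the problem that maps $J$ to $Z^1$ and fixes $\Pi$. So we may choose $X^2=\Pi$, which gives $Z^2=-J$. By evenness, we obtain a run $I,\Pi,-I,-\Pi,I,\dots$ of period four.
\end{example}

\section{Conclusions}\label{sec-con}

On even problems with globally solved subproblems, the MIALM behaves like the plain penalty method with half of its penalty parameter. For a fixed penalty this holds with no further assumption on the problem, and it also holds for a local solver with two starting points. For the adaptive penalty it holds for all semialgebraic problems with $\delta_0>0$. For generic $\ell_1$ weights the limiting two-cycle is explicit.

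These results agree with the theorems of \cite{DP}, which concern cluster points. They do not apply to a descent method started only from $X^k$. They show that on even problems the benefit of the multiplier depends on the inner solver staying local: a solver that also explores $-X^k$ obtains subproblem values that are at least as good, and loses that benefit.

\end{document}
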